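# The Minimax Cost of Not Knowing the Noise Covariances in Unknown-Input Filtering under Convex Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-variance unbiased filter for a system with unknown inputs depends on the noise covariances $Q$ and $R$, which autocovariance least-squares cannot identify. This paper asks how well the filter itself can be learned from $T$ outputs, by any method. We consider a known, strongly detectable linear Gaussian system in steady state, with more outputs than inputs, feedthrough of full column rank, and positive definite covariances in a compact convex set with nonempty interior. The input sequence is a point of a known closed convex set plus a Gaussian term of bounded, unknown covariance. For every such set, we determine the minimax excess mean squared error up to constants that depend on neither the set nor $T$. It is governed by a weighted least Fisher information if the input is independent of the noises, and by a Gaussian mean gauge if it may depend on them. Without a constraint, the excess error never tends to zero. For observable systems with invertible state matrix and nondecreasing bounds $|d_k|\le a_k$, $a_k\ge1$, it is of order $(1+\sum_k a_k^{-2})^{-1}$ in the first case and $(1+\max_k a_k^{-2}\log(k+1))^{-1}$ in the second.

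## I. Introduction

Faults, attacks and unmodeled forces are often described as inputs for which no model is given. Hautus [4] characterized the systems whose state can be estimated in spite of such inputs, and minimum-variance unbiased filters for them are well established [5]–[7]. The gains of these filters are computed from the noise covariances $Q$ and $R$.

Kong et al. [1] showed that autocovariance least-squares [8] does not determine $Q$ and $R$ when unknown inputs are present. Related obstructions for the single-step measurement difference method appear in [2]. Kost et al. [3] gave a multi-step method that is consistent under a rank condition. All three works first remove the input from the data and then study the remaining residual.

These results leave open whether the optimal filter can be obtained from data. Without unknown inputs, the Kalman gain can be learned even when $Q$ and $R$ cannot [9], [10], and finite-sample results on learning the Kalman filter are available [11], [12]. To our knowledge, neither minimax rates nor lower bounds covering all methods have been published for the case with unknown inputs.

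The part of the data that contains the input is correlated with the residual, and this correlation carries information about the gain. How much of it can be extracted depends on what is known about the input. Under Assumption 1 and the two input models of Section II, we prove the following.

(i) For every closed convex input constraint, the minimax excess error is, up to constants, the squared modulus of continuity of the optimal filter in a norm determined by the constraint (Theorem 1). This covers both inputs independent of the noises and inputs that depend on them arbitrarily.

(ii) For unconstrained inputs, no method is uniformly consistent, whatever the system (Corollary 1).

(iii) For observable systems with invertible $A$ and nondecreasing amplitude bounds, the critical growth of the input is $\sqrt k$ in the independent case and $\sqrt{\log k}$ in the dependent case (Theorem 2).

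(iv) For the example of [1], an input known only to be quiet at its $M$ lowest frequencies gives an excess error of order $\min\{1,T^4/M^5\}$ (Section IV).

Least Fisher information goes back to Huber's work on a scalar location parameter [14], and the description of rates by moduli of continuity to Donoho and Liu [15]. The closest statistical work that we know is regression with oblivious outliers [13], which treats disturbances having a given fraction of bounded entries. We build estimators from tests as in Le Cam [16] and Birgé [17], and combine them by Lepskii's method [18]. The main new tool is Lemma 1, a dimension-free stability property of the least Fisher information of a convex set. It holds for arbitrary weight matrices, including the ill-conditioned ones that the dynamics produce.

Section II formulates the problem, Section III proves the results, Section IV works out an example, and Section V concludes.

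**Notation.** $|\cdot|$ is the Euclidean norm of a vector, a matrix or a sequence of matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. The letters $g,g_1,g_2$ denote standard Gaussian vectors independent of everything else. TV is total variation distance, and $\int\sqrt{\nu\nu'}$ is the affinity of two densities. The constants in $\lesssim$ and $\asymp$, and the positive constant $c$, depend only on $A,B,C,D$ and on $K_0,\Theta$ below. They never depend on $T$ or on the input constraint.

## II. Preliminaries and Problem Statement

Consider
$$x_{k+1}=Ax_k+Bd_k+w_k,\qquad y_k=Cx_k+Dd_k+v_k, \tag{1}$$
with $x_k\in\mathbf R^n$, $d_k\in\mathbf R^q$ and $y_k\in\mathbf R^p$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are white and mutually independent. Let $\mathbb S$ be the space of symmetric pairs $\theta=(Q,R)$, and let $m=\dim\mathbb S$.

**Assumption 1.** The system matrices are known, and $\operatorname{rank}D=q$ with $1\le q<p$. The system is strongly detectable [4], that is,
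$$\operatorname{rank}\begin{bmatrix}\lambda I-A&-B\\C&D\end{bmatrix}=n+q\qquad\text{for }|\lambda|\ge1 .$$
The pair $\theta$ lies in a known compact convex set $\Theta\subset\mathbb S$ of positive definite pairs with nonempty interior.

Let $D^+=(D^\top D)^{-1}D^\top$, and let the columns of $N$ be an orthonormal basis of $\ker D^\top$. The rank condition says that $(A-BD^+C,\,N^\top C)$ is detectable. We can therefore fix $K_0$ such that $K_0D=B$ and $A_c=A-K_0C$ is Schur stable. The *pilot filter* is
$$\hat x_{k+1}=A\hat x_k+K_0\tilde y_k,\qquad \tilde y_k=y_k-C\hat x_k .$$
Its error $\xi_k=x_k-\hat x_k$ obeys $\xi_{k+1}=A_c\xi_k+w_k-K_0v_k$, whatever the input. As in [1], we work in steady state: $\hat x_1$ is a known constant, and $\xi$ is the stationary solution driven by noises indexed by all integers.

Split the innovation into
$$z_k=D^+\tilde y_k=d_k+e_k,\qquad r_k=N^\top\tilde y_k,\qquad\text{where } De_k+Nr_k=C\xi_k+v_k. \tag{2}$$
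The letters $d,e,r,z$ without an index denote the vectors stacked over $k=1,\dots,T$. Observing $y_1,\dots,y_T$ is equivalent to observing $(r,z)$.

If a linear estimate of $(x_k,d_k)$ has an error unaffected by the input, then its difference from $(\hat x_k,z_k)$ cannot involve the sequence $z$. The steady-state unbiased filters are therefore
$$\begin{bmatrix}\hat x_k\\ z_k\end{bmatrix}+\sum_{j\ge0}W_jr_{k-j},\qquad |W|<\infty .$$
Their error is $\zeta_k-\sum_jW_jr_{k-j}$, where $\zeta_k=(\xi_k,-e_k)$. The minimizer $W_\theta$ of the mean squared error is the minimum-variance unbiased filter. By orthogonality, using $W$ in its place adds
$$\mathcal E(W,\theta)=\mathbb E_\theta\Big|\sum_{j\ge0}(W-W_\theta)_j\,r_{k-j}\Big|^2$$
to the mean squared error, whatever inputs act when the filter is deployed.

Let $\mathcal D\subset\mathbf R^{qT}$ be a known nonempty closed convex set. Subtracting one of its points from $z$, we may assume $0\in\mathcal D$. The input during data collection is
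$$d=\mu+S^{1/2}\varepsilon,\qquad \mu\in\mathcal D,\quad 0\preceq S\preceq I. \tag{3}$$
Here $\varepsilon$ is standard Gaussian and independent of the noises, and $S$ is deterministic and unknown. Thus the input may contain a noise-like part, and $S=0$ is allowed. We distinguish two models.

- In the *independent model* (ind), $\mu$ is deterministic. Allowing a random $(\mu,S)$ independent of the noises and of $\varepsilon$ does not change the worst case.
- In the *dependent model* (dep), $\mu$ is any random vector with values in $\mathcal D$. It may depend on the noises and on $\varepsilon$ in any way, for example through feedback.

**Problem 1.** For $\bullet\in\{\mathrm{ind},\mathrm{dep}\}$, determine
$$\mathcal R_\bullet(\mathcal D)=\inf_{\widehat W}\ \sup_{\theta\in\Theta}\ \sup_{d}\ \mathbb E\,\mathcal E(\widehat W,\theta),$$
where $d$ ranges over the model and $\widehat W$ is any possibly randomized function of $y_1,\dots,y_T$.

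## III. Minimax Analysis of Filter Tuning

### A. The innovation model

All covariances of $\xi,e,r$ are linear in $\theta$. We extend them linearly to $H\in\mathbb S$ and write $\operatorname{Cov}_H$. Put
$$\Sigma(H)=\operatorname{Cov}_H(r,r),\qquad X(H)=\operatorname{Cov}_H(e,r).$$

The transfer matrices from $w$ and $v$ to $C\xi+v$ are $G_w=C(\lambda I-A_c)^{-1}$ and $G_v=I-G_wK_0$. They are bounded on the unit circle, and $G_wK_0+G_v=I$. Hence the spectral density of $(e_k,r_k)$, and each of its covariance matrices, has eigenvalues $\asymp1$ on $\Theta$. In particular,
$$\mathcal E(W,\theta)\asymp|W-W_\theta|^2. \tag{4}$$

Given $r$, the vector $e$ has law $\mathcal N(\Gamma_\theta r,V_\theta)$, where $\Gamma_\theta=X(\theta)\Sigma(\theta)^{-1}$. The matrices $\Gamma_\theta$ and $V_\theta$ are bounded and Lipschitz in $\theta$ in operator norm, uniformly in $T$, and $V_\theta\succeq cI$. Fix a constant $\sigma$ with $V_\theta\preceq\sigma^2I$.

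For $\theta,\theta'\in\Theta$ we always write $H=\theta-\theta'$ and $\Delta=\Gamma_\theta-\Gamma_{\theta'}$. The standard Gaussian formulas show that the two laws of $r$ satisfy
$$\mathrm{TV}\lesssim|\Sigma(H)|,\qquad \text{affinity}\le e^{-c|\Sigma(H)|^2}. \tag{5}$$
Moreover, $X(H)=\Delta\Sigma(\theta)+\Gamma_{\theta'}\Sigma(H)$. With $E=\Gamma_{\theta'}\Sigma(H)^2\Gamma_{\theta'}^\top$ and $X=X(H)$, this gives
$$cXX^\top\preceq\Delta\Delta^\top+E,\qquad c\Delta\Delta^\top\preceq XX^\top+E,\qquad\operatorname{tr}E\lesssim|\Sigma(H)|^2. \tag{6}$$

### B. The least Fisher information is stable under reweighting

Let $\nu$ be a density whose square root lies in the Sobolev space $H^1$. Its score is $s_\nu=\nabla\nu/\nu$, and its Fisher matrix is $J(\nu)=\int s_\nu s_\nu^\top\nu$. We also write $J(Z)$ when $Z\sim\nu$. We use the standard facts
$$J(tZ)=t^{-2}J(Z),\qquad J(Z+Z')\preceq J(Z),\qquad \mathrm{TV}(Z+x,Z)\le\tfrac12\sqrt{x^\top J(Z)x}, \tag{7}$$
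where $Z'$ is independent of $Z$.

Let $\mathcal P$ be the set of all mixtures of the laws $\mathcal N(\mu,S)$ with $\mu\in\mathcal D$ and $0\preceq S\preceq I$. Define $\mathcal P_s$ in the same way with $\mu\in s\mathcal D$ and $S\preceq s^2I$. Since $\mathcal D$ is convex, an average of independent vectors with laws in $\mathcal P$ has its law in $\mathcal P$. For $K\succeq0$, define the *weighted least Fisher information*
$$\mathcal I(K)=\inf\{\operatorname{tr}KJ(\nu):\ \nu\in\mathcal P,\ J(\nu)\text{ finite}\}.$$
Taking $\nu=\mathcal N(0,I)$ shows that $\mathcal I(K)\le\operatorname{tr}K$.

**Lemma 1.** Let $\nu\in\mathcal P$ have a density, let $M\ge1$, and let $\tilde\nu\le M\nu$ be a probability density with finite Fisher matrix. Then, for every $K\succeq0$,
$$\mathcal I(K)\le1088\,\log(65M)\,\operatorname{tr}KJ(\tilde\nu).$$

**Proof.** Represent $Z\sim\nu$ as $\mu+S^{1/2}\varepsilon$, where the label $\lambda=(\mu,S)$ has law $\pi$. Put $u(\lambda)=\mathbb E_\varepsilon(\tilde\nu/\nu)(Z)$ and $\tau=1/64$. From now on give $\lambda$ the law $(u+\tau)\pi/(1+\tau)$, keeping $\varepsilon$ standard Gaussian and independent of $\lambda$. The weight
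$$\ell=\frac{1+\tau}{u(\lambda)+\tau}\cdot\frac{\tilde\nu(Z)}{\nu(Z)}$$
satisfies $\ell\le65M$, $\mathbb E_\varepsilon\ell\le1+\tau$ and $\mathbb E[\ell F(Z)]=\int F\tilde\nu$.

Set $\rho^2=1/(64\log(65M))$ and $Y=\rho Z+g$. We first show that, for every $F=F(\lambda,\varepsilon)\ge0$,
$$\mathbb E\big(\mathbb E[\ell F\mid Y]\big)^2\le\tfrac{17}{16}\,\mathbb E[\ell F^2]. \tag{8}$$
Jointly with $(\lambda,\varepsilon)$, the vector $Y$ can be generated as
$$Y=\rho\mu+S^{1/2}\varepsilon'+(I-(1-\rho^2)S)^{1/2}g_2,\qquad\varepsilon'=\rho\varepsilon+\sqrt{1-\rho^2}\,g_1 .$$
Conditioning on $(\lambda,\varepsilon',g_2)$ instead of $Y$ can only increase the left side of (8). Nelson's hypercontractive inequality [19] states that $\|\mathbb E[G(\varepsilon)\mid\varepsilon']\|_{L^2}\le\|G(\varepsilon)\|_{L^b}$ for $b=1+\rho^2$. We apply it for each fixed $\lambda$. Hölder's inequality then gives
$$\big(\mathbb E_\varepsilon(\ell F)^b\big)^{2/b}\le(65M)^{2\rho^2/b}(\mathbb E_\varepsilon\ell)^{2/b-1}\,\mathbb E_\varepsilon[\ell F^2]\le e^{1/32}\tfrac{65}{64}\,\mathbb E_\varepsilon[\ell F^2].$$
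Averaging over $\lambda$ proves (8).

Let $a$ be the density of $Y$, and let $\tilde a$ be that of $\rho\tilde Z+g$ with $\tilde Z\sim\tilde\nu$. Then
$$L:=\frac{\tilde a(Y)}{a(Y)}=\mathbb E[\ell\mid Y],\qquad \Xi:=\frac{\nabla\tilde a(Y)}{a(Y)}=\rho^{-1}\mathbb E[\ell\, s_{\tilde\nu}(Z)\mid Y].$$
Since $\mathbb EL=1$, inequality (8) yields
$$\mathbb E(L-1)^2\le\tfrac1{16},\qquad\mathbb E|K^{1/2}\Xi|^2\le\tfrac{17}{16}\rho^{-2}\operatorname{tr}KJ(\tilde\nu).$$

Now take an independent $Z'\sim\nu'\in\mathcal P$ with finite Fisher matrix. The identity
$$\nabla(a*\nu')=(a-\tilde a)*\nabla\nu'+(\nabla\tilde a)*\nu'$$
shows that the score of $Y+Z'$ is $\mathbb E[(1-L)s_{\nu'}(Z')+\Xi\mid Y+Z']$.

Given the labels of $Z$ and $Z'$, the vector $Y+Z'$ is Gaussian with mean in $2\mathcal D$ and covariance at most $3I$. So $(Y+Z')/2$ has its law in $\mathcal P$. Using the independence of $L$ and $Z'$, we obtain
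$$\tfrac12\sqrt{\mathcal I(K)}\le\sqrt{\operatorname{tr}KJ(Y+Z')}\le\tfrac14\sqrt{\operatorname{tr}KJ(\nu')}+\tfrac{\sqrt{17}}{4\rho}\sqrt{\operatorname{tr}KJ(\tilde\nu)} .$$
Taking the infimum over $\nu'$ gives $\mathcal I(K)\le17\rho^{-2}\operatorname{tr}KJ(\tilde\nu)$. ∎

For a single density, a large Fisher information may come from a rare event, and then it does not make a shift easy to detect. Lemma 1 shows that this cannot happen to the least information of a convex class.

**Lemma 2.** Let $\nu,\nu'\in\mathcal P_s$ have finite Fisher matrices, and let $0\preceq K\preceq s^2I$. Then
$$\alpha:=\mathbb E\int\sqrt{\nu(x)\,\nu'(x+K^{1/2}g)}\,dx\ \le\ 9\exp\Big(-\frac{\sqrt{\mathcal I(K)}}{264\,s}\Big).$$

**Proof.** Put $F=\sqrt{\nu'}$, $F_1(x)=\mathbb EF(x+K^{1/2}g)$ and $\beta=\int F_1^2$. The Cauchy–Schwarz inequality gives $\alpha^2\le\beta\le1$ and
$$\tilde\nu:=F_1^2/\beta\le\beta^{-1}\,\nu'*\mathcal N(0,K).$$
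The convolution on the right belongs to $\mathcal P_{2s}$.

Let $\eta$ be the probability measure $|\hat F(\omega)|^2d\omega$ given by the unitary Fourier transform, and let $u=\omega^\top K\omega$. Then $\beta=\int e^{-u}d\eta$. Jensen's inequality for the probability measure $\beta^{-1}e^{-u}\eta$ gives
$$\operatorname{tr}KJ(\tilde\nu)=4\beta^{-1}\!\int ue^{-u}d\eta\le4\log(1/\beta).$$
Rescale by $1/(2s)$ and apply Lemma 1 with $M=1/\beta$. The result is $\mathcal I(K)\le16\cdot1088\,s^2\log^2(65/\beta)$. Since $\alpha\le\sqrt\beta$, the claim follows. ∎

### C. Two norms determine the cost of tuning

Let $\mathbb B$ be the Euclidean unit ball, and define the seminorm
$$|x|_{\mathcal D}=\inf\{t>0:\ x\in t(\mathcal D-\mathcal D+\mathbb B)\}.$$
It satisfies $|x|_{\mathcal D}\le|x|$. Put
$$\varphi_{\rm ind}(K)=\sqrt{\mathcal I(K)},\qquad\varphi_{\rm dep}(K)=\mathbb E\,|K^{1/2}g|_{\mathcal D},$$
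$$\|H\|_\bullet=|H|+|\Sigma(H)|+\varphi_\bullet\big(X(H)X(H)^\top\big). \tag{9}$$
The term $|\Sigma(H)|$ measures what the residual reveals about a perturbation $H$. The last term measures what is lost when the input is decoupled from the data.

Both functions $\varphi_\bullet$ are monotone in $K$. They satisfy $\varphi_\bullet(t^2K)=|t|\varphi_\bullet(K)$ and
$$\varphi_\bullet(K+E)\le2\varphi_\bullet(K)+2\sqrt{\operatorname{tr}E}\qquad(E\succeq0).$$
For $\varphi_{\rm ind}$, the last inequality follows by replacing $Z$ with $(Z+g)/2$ and using (7). For $\varphi_{\rm dep}$, these properties follow from Jensen's inequality and the triangle inequality. By (6), therefore,
$$\|\theta-\theta'\|_\bullet\asymp|H|+|\Sigma(H)|+\varphi_\bullet(\Delta\Delta^\top). \tag{10}$$

The function $\|\cdot\|_{\rm dep}$ is a norm. The next lemma shows that $\|\cdot\|_{\rm ind}$ is equivalent to one, because a single input law is nearly least favorable in all directions.

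**Lemma 3.** There is a vector $Z^\circ$ with law in $\mathcal P$ whose Fisher matrix $J^\circ$ satisfies $\|J^\circ\|_{\rm op}\lesssim1$ and, for all $H\in\mathbb S$,
$$\|H\|_{\rm ind}\asymp|H|+|\Sigma(H)|+|(J^\circ)^{1/2}X(H)|.$$

**Proof.** The set $\{H:\|H\|_{\rm ind}\le1\}$ is bounded and spans $\mathbb S$. As in Auerbach's lemma, choose $H_1,\dots,H_m$ in it whose determinant has at least half the supremal absolute value. By Cramer's rule, every $H$ in the set equals $\sum_jt_jH_j$ with $|t_j|\le2$.

Choose independent $Z_j$ with laws in $\mathcal P$ such that $|J(Z_j)^{1/2}X(H_j)|\le2$, and put
$$Z^\circ=(g+Z_1+\dots+Z_m)/(m+1).$$
By (7), $J^\circ\preceq(m+1)^2I$ and $J^\circ\preceq(m+1)^2J(Z_j)$ for each $j$. So $|(J^\circ)^{1/2}X(H)|\le4m(m+1)$ on the set, and homogeneity gives one inequality. The other follows from the definition of $\mathcal I$. ∎

The following variant of the constructions in [16]–[18] turns tests into an estimator.

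**Lemma 4.** Let $\|\cdot\|$ be any norm on $\mathbb S$, and let $\mathcal Q_\theta$, $\theta\in\Theta$, be families of laws. Suppose that, for all $\theta,\theta'\in\Theta$:

(a) every law of the data under $\theta$ is within TV distance $\lesssim\|\theta-\theta'\|$ of a member of $\mathcal Q_{\theta'}$;

(b) some test of $\mathcal Q_\theta$ against $\mathcal Q_{\theta'}$ has both worst-case errors $\lesssim e^{-c\|\theta-\theta'\|}$.

Then some estimator $\hat\theta\in\Theta$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\lesssim1$, uniformly over $\theta$ and the laws of the data.

**Proof.** For $\tau=1,2,4,\dots$, take a maximal $\tau^{-3}$-separated subset of $\Theta$ and test each pair of its points. Define the radius of a point as its largest distance to a point that beats it, or zero if none does. Let $\hat\theta_\tau$ have the smallest radius. Of any two points one beats the other, so the distance from $\hat\theta_\tau$ to a net point is at most the radius of that net point.

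Let $\theta'$ be a net point within $\tau^{-3}$ of the true $\theta$. By comparing volumes, at most $(1+2^{i+2}\tau^4)^m$ net points lie within $2^{i+1}\tau$ of $\theta'$. By (a) and (b), the radius of $\theta'$ exceeds $\tau$ with probability
$$\lesssim\tau^{-3}+\sum_{i\ge0}(1+2^{i+2}\tau^4)^me^{-c2^i\tau}\lesssim\tau^{-3}.$$
Thus the closed ball $B_\tau$ with center $\hat\theta_\tau$ and radius $2\tau$ misses $\theta$ with probability $\lesssim\tau^{-3}$.

All but finitely many of these balls contain $\Theta$. Take the smallest $\tau$ for which $\Theta\cap\bigcap_{\tau'\ge\tau}B_{\tau'}$ is nonempty, and choose $\hat\theta$ in that set. For any $\tau$, if $\theta\in B_{\tau'}$ for all $\tau'\ge\tau$, then $\|\hat\theta-\theta\|\le4\tau$. Hence $\mathbb P(\|\hat\theta-\theta\|>4\tau)\lesssim\tau^{-3}$, and the second moment is bounded. ∎

We can now answer Problem 1.

**Theorem 1.** Let Assumption 1 hold, with the pilot filter in steady state and inputs of the form (3). For every $T\ge1$, every closed convex $\mathcal D\ni0$ and each $\bullet\in\{\mathrm{ind},\mathrm{dep}\}$,
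$$\mathcal R_\bullet(\mathcal D)\ \asymp\ \sup\big\{|W_\theta-W_{\theta'}|^2:\ \theta,\theta'\in\Theta,\ \|\theta-\theta'\|_\bullet\le1\big\}. \tag{11}$$
The constants depend on neither $T$ nor $\mathcal D$. The upper bound is attained by $W_{\hat\theta}$, for an estimator satisfying $\mathbb E\|\hat\theta-\theta\|_\bullet^2\lesssim1$.

**Proof.** Denote the right side of (11) by $\Omega^2$. Subdividing the segment from $\theta$ to $\theta'$ gives
$$|W_\theta-W_{\theta'}|\le(1+\|\theta-\theta'\|_\bullet)\,\Omega .$$
By (4), the upper bound follows once we verify (a) and (b) of Lemma 4. In the independent model we use the equivalent norm of Lemma 3.

The same subdivision shows that replacing the radius $1$ in (11) by a constant $\delta_0>0$ changes $\Omega$ by at most a constant factor. Le Cam's two-point inequality gives $\mathcal R_\bullet\gtrsim|W_\theta-W_{\theta'}|^2$ whenever $\theta$ and $\theta'$ admit inputs under which the laws of the data have $\mathrm{TV}\le1/2$. For the lower bound, it thus suffices to find such inputs whenever $\|H\|_\bullet\le\delta_0$.

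For small $\delta_0$ we have $\|V_\theta-V_{\theta'}\|_{\rm op}\le1/2$. The matrices
$$S_\theta=\tfrac14I+\tfrac12(V_{\theta'}-V_\theta),\qquad S_{\theta'}=\tfrac14I+\tfrac12(V_\theta-V_{\theta'}) \tag{12}$$
then lie between $0$ and $I/2$, and $S_\theta+V_\theta=S_{\theta'}+V_{\theta'}$.

*Independent model, lower bound.* By (6), (7) and Lemma 3, for $t\in\{1/2,1\}$,
$$\mathbb E_r\,\mathrm{TV}(tZ^\circ+\Delta r,\ tZ^\circ)\lesssim\sqrt{\operatorname{tr}J^\circ\Delta\Delta^\top}\lesssim\|H\|_{\rm ind}, \tag{13}$$
where the TV distance is computed for fixed $r$.

Use the input $Z^\circ/2+S_\theta^{1/2}g$ under $\theta$, and $Z^\circ/2+S_{\theta'}^{1/2}g$ under $\theta'$. Both laws are in $\mathcal P$. The two conditional laws of $z$ given $r$ differ only by the shift $\Delta r$, and both contain $Z^\circ/2$ as an independent summand. By (5) and (13), the laws of $(r,z)$ have $\mathrm{TV}\lesssim\delta_0$, which is at most $1/2$ for small $\delta_0$.

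*Independent model, upper bound.* The estimator first adds an independently simulated copy of $Z^\circ+\sigma g$ to $z$. Let $s^2=4+2\sigma^2$, and let $\mathcal Q_\theta$ consist of the laws of $(r,z)$ under $\theta$ with an independent input whose law is in $\mathcal P_s$.

To check (a), let $\nu\in\mathcal P$ be the true input law under $\theta$. Under $\theta'$, take as input law the convolution of $\nu$, the law of $Z^\circ$, and $\mathcal N(0,\sigma^2I+V_\theta-V_{\theta'})$. It belongs to $\mathcal P_s$. The conditional laws of $z$ again differ only by the shift $\Delta r$, so (5) and (13) give (a).

For (b), we use the theorem of Kraft and Le Cam [16, Ch. 16]. It states that two convex families of densities admit a test whose worst-case errors sum to at most the supremum of the affinities between their members.

Take input laws $\nu,\nu'\in\mathcal P_s$. The geometric mean of the two densities of $r$ is their affinity times the density of $\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma=2(\Sigma(\theta)^{-1}+\Sigma(\theta')^{-1})^{-1}$. The affinity of the two laws of $(r,z)$ is therefore the affinity in (5) times the number $\alpha$ of Lemma 2 for
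$$\nu*\mathcal N(0,V_\theta),\qquad\nu'*\mathcal N(0,V_{\theta'}),\qquad K=\Delta\bar\Sigma\Delta^\top .$$
Since $\|K\|_{\rm op}\lesssim1$, Lemma 2 applies with a larger constant in place of $s$. As $\bar\Sigma\succeq cI$, the affinity is
$$\lesssim\exp\big(-c|\Sigma(H)|^2-c\,\varphi_{\rm ind}(\Delta\Delta^\top)\big)\lesssim e^{-c\|H\|_{\rm ind}}.$$
The last step uses (10) and $|H|\lesssim1$. This proves (b).

*Dependent model, lower bound.* By (10), $\mathbb E|\Delta r|_{\mathcal D}\lesssim\delta_0$. So $|\Delta r|_{\mathcal D}<\sqrt{\delta_0}\le1$ outside an event of probability $\lesssim\sqrt{\delta_0}$. When this inequality holds, we can write
$$\Delta r=\mu'(r)-\mu(r)+b(r),\qquad\mu(r),\mu'(r)\in\mathcal D,\quad|b(r)|<\sqrt{\delta_0}.$$
The choice can be made measurable by using a countable dense subset of $\mathcal D$. Otherwise put $\mu(r)=\mu'(r)=0$.

Use $(\mu(r),S_\theta)$ in (3) under $\theta$, and $(\mu'(r),S_{\theta'})$ under $\theta'$. Outside the exceptional event, the conditional laws of $z$ are Gaussian with a common covariance at least $cI$, and their means differ by $b(r)$. With (5), this gives $\mathrm{TV}\lesssim\sqrt{\delta_0}$.

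*Dependent model, upper bound.* Let $\mathcal Q_\theta$ consist of the laws of $(r,\ \Gamma_\theta r+G+\mu)$. Here $r\sim\mathcal N(0,\Sigma(\theta))$, the vector $G$ is centered Gaussian and independent of $r$ with covariance at most $(1+\sigma^2)I$, and $\mu$ is any random vector with $|\mu|_{\mathcal D}\le2$.

The true data have this form with $|\mu|_{\mathcal D}\le1$. To check (a), write $z=\Gamma_{\theta'}r+G+(\mu+\Delta r)$. Delete the term $\Delta r$ on the event $|\Delta r|_{\mathcal D}>1$, which has probability $\lesssim\|H\|_{\rm dep}$. Then change the law of $r$ to $\mathcal N(0,\Sigma(\theta'))$, keeping all conditional laws given $r$. The result lies in $\mathcal Q_{\theta'}$, and (5) completes (a).

For (b), let $u=u(r)$ be the shortest subgradient of $|\cdot|_{\mathcal D}$ at $\Delta r$. Then $u^\top\Delta r=|\Delta r|_{\mathcal D}$ and $|u^\top x|\le|x|_{\mathcal D}$ for all $x$, so $|u|\le1$. Decide according to the sign of
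$$u^\top(z-\Gamma_{\theta'}r)-\tfrac12|\Delta r|_{\mathcal D}.$$
Under either hypothesis, an error requires $|u^\top G|\ge\frac12|\Delta r|_{\mathcal D}-2$.

Given $r$, the variable $u^\top G$ is centered Gaussian with bounded variance. The variable $|\Delta r|_{\mathcal D}$ is a function of a standard Gaussian vector with Lipschitz constant $\lesssim1$, and its mean is $\asymp\varphi_{\rm dep}(\Delta\Delta^\top)$. By Gaussian concentration [20], both errors are $\lesssim\exp(-c\,\varphi_{\rm dep}(\Delta\Delta^\top)^2)$.

By (5), the likelihood ratio test based on $r$ alone has errors at most $e^{-c|\Sigma(H)|^2}$. The better of the two tests satisfies (b), by (10). ∎

### D. Tuning requires some constraint on the input

To evaluate (11), define the sequences
$$f_j=\operatorname{Cov}_H(r_k,r_{k-j}),\qquad h_j=\operatorname{Cov}_H(e_k,r_{k-j})\qquad(j\in\mathbb Z),$$
$$\Psi_j=\operatorname{Cov}_H(\zeta_k,r_{k-j})\qquad(j\ge0).$$
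They are linear in $H$ and decay exponentially. They range over finite-dimensional spaces, on which the $\ell^1$ and $\ell^2$ norms are equivalent. In particular, $\|X(H)\|_{\rm op}\lesssim|h|$.

Let $\mathsf T(H)$ be the covariance operator of $(r_k,r_{k-1},\dots)$, so that $\|\mathsf T(H)\|_{\rm op}\lesssim|f|$. The normal equations $W_\theta\mathsf T(\theta)=\Psi(\theta)$ give
$$W_\theta-W_{\theta'}=\big(\Psi(H)-W_{\theta'}\mathsf T(H)\big)\mathsf T(\theta)^{-1}. \tag{14}$$

**Lemma 5.** Under Assumption 1, the following statements hold.

(i) There is an $H_*\in\mathbb S$ with $f=0$ and $\Psi\neq0$. For any such $H_*$, $|W_{\theta+tH_*}-W_\theta|\asymp|t|$ whenever both points lie in $\Theta$.

(ii) If $A$ is invertible and $(A,C)$ is observable, then $|W_\theta-W_{\theta'}|\lesssim|f|+|h|$.

**Proof.** Write $H=(H_Q,H_R)$, $P=\operatorname{Cov}_H(\xi_k,\xi_k)$ and $C_2=N^\top C$. Since $H_Q=P-A_cPA_c^\top-K_0H_RK_0^\top$, we may treat the symmetric matrices $P$ and $H_R$ as free parameters. Put
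$$Y=PC_2^\top,\qquad U=CY+H_RN,\qquad Y_1=AY-K_0U .$$
By (2), $\operatorname{Cov}_H(\xi_k,r_k)=Y$ and $Dh_0+Nf_0=U$. For $j\ge1$,
$$\operatorname{Cov}_H(\xi_k,r_{k-j})=A_c^{j-1}Y_1,\qquad Dh_j+Nf_j=CA_c^{j-1}Y_1. \tag{15}$$

(i) An equation $H_RN=F$ has a symmetric solution whenever $N^\top F$ is symmetric, namely $H_R=FN^\top+NF^\top-NN^\top FN^\top$.

If $C_2=0$, take $P=0$ and $H_RN=Dh_0$ with any $h_0\ne0$. Then $f=0$ and $\Psi_0\ne0$.

If $C_2\neq0$, choose $(u,b)\ne0$ with $Au=Bb$. There are a symmetric $P$ and a vector $a\neq0$ with $PC_2^\top=ua^\top$. Indeed, if $C_2u\ne0$, take $P=uu^\top$. If $C_2u=0$, take $P=ux^\top+xu^\top$ with $C_2x\ne0$.

Now solve $H_RN=Dba^\top-CY$. This is possible because $N^\top$ times the right side is $-C_2PC_2^\top$. Then $U=Dba^\top$ and $Y_1=(Au-Bb)a^\top=0$. Hence $f=0$, while $\Psi_0=(ua^\top,-ba^\top)\ne0$. The assertion about $W$ follows from (14).

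(ii) Suppose that $f=0$ and $h=0$. Then $U=0$. The pair $(A_c,C)$ is observable, so (15) gives $Y_1=0$. Thus $AY=0$, so $Y=0$ and $\Psi=0$. By linearity in finite dimension, $|\Psi|\lesssim|f|+|h|$ for all $H$. Now use (14). ∎

**Corollary 1.** For every system satisfying Assumption 1 and every $T$,
$$\mathcal R_{\rm ind}(\mathbf R^{qT})\asymp\mathcal R_{\rm dep}(\mathbf R^{qT})\asymp1 .$$

**Proof.** Both functions $\varphi_\bullet$ vanish, so $\|tH_*\|_\bullet=|tH_*|$. Theorem 1 and Lemma 5(i), applied at an interior point of $\Theta$, give the lower bound. The upper bound holds because $W_\theta$ is bounded on $\Theta$. ∎

Thus, for arbitrary inputs, the obstruction found in [1] applies to every method, and it affects the optimal filter as well as the covariances.

### E. The critical growth rates are $\sqrt k$ and $\sqrt{\log k}$

**Theorem 2.** In the setting of Theorem 1, let $A$ be invertible and $(A,C)$ observable. Let $1\le a_1\le\dots\le a_T$ and $\mathcal D=\{d:|d_k|\le a_k\text{ for all }k\}$. Put
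$$\Lambda_{\rm ind}=\sum_{k\le T}\frac1{a_k^{2}},\qquad\Lambda_{\rm dep}=\max_{k\le T}\frac{\log(k+1)}{a_k^{2}}.$$
Then $\mathcal R_\bullet(\mathcal D)\asymp1/(1+\Lambda_\bullet)$ in both models. The same holds if $S=0$ is imposed in (3), so that the input itself obeys the bounds.

**Proof.** *Upper bounds.* By Theorem 1 and Lemma 5(ii), it suffices to show that
$$\|H\|_\bullet^2\gtrsim(1+\Lambda_\bullet)(|f|^2+|h|^2). \tag{16}$$
By finite dimensionality, there is a constant $j_0$ such that the part of $h$ with $|j|>j_0$ has norm at most $|h|/(4\sqrt q)$, and likewise for $f$. Call $k$ interior if $j_0<k\le T-j_0$. The interior block rows of $\Sigma(H)$ and $X(H)$ have norms at least $3|f|/4$ and $3|h|/4$, respectively.

Since $|f|+|h|\lesssim|H|$, we get $\|H\|_\bullet^2\gtrsim T|f|^2+|h|^2$. As $\Lambda_\bullet\le T$, it remains to prove $\|H\|_\bullet^2\gtrsim\Lambda_\bullet|h|^2$. Put $K=X(H)X(H)^\top$.

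In the independent model, let $\Lambda_0$ be the sum of $a_k^{-2}$ over interior $k$. Then $\Lambda_0\ge\Lambda_{\rm ind}-2j_0$. Define a vector field by $G_{k,i}(x)=a_k^{-1}\tanh(x_{k,i}/a_k)$ for interior $k$, and $G_{k,i}=0$ otherwise.

Let $Z\sim\nu\in\mathcal P$ have finite Fisher matrix. Since $\mathbb E|Z_{k,i}|\le2a_k$, Markov's inequality gives $\mathbb E\tanh'(Z_{k,i}/a_k)\ge\frac12\tanh'(4)$. Integration by parts and the Cauchy–Schwarz inequality yield
$$|h|^2\Lambda_0\lesssim\mathbb E\operatorname{tr}K\nabla G(Z)=-\mathbb E\,G(Z)^\top Ks_\nu(Z)\lesssim|h|\sqrt{\Lambda_0}\,\sqrt{\operatorname{tr}KJ(\nu)} .$$
Hence $\mathcal I(K)\gtrsim\Lambda_0|h|^2$, which proves (16).

In the dependent model, $|x|_{\mathcal D}\ge\max_{l\le k}|x_l|/(3a_k)$ for every $k$. Choose one of the $q$ rows of the sequence $h$ with norm at least $|h|/\sqrt q$. The corresponding rows of $X(H)$ at interior times more than $2j_0$ apart are at distance at least $|h|/(2\sqrt q)$ from each other.

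Sudakov's inequality [20] states that $\mathbb E\max_i x_i^\top g\gtrsim\delta\sqrt{\log M}$ for $M$ vectors $x_i$ at mutual distances at least $\delta$. It gives
$$\varphi_{\rm dep}(K)\gtrsim|h|\sqrt{\log(k+1)}/a_k$$
for every $k\le T$ larger than a constant. For the remaining $k$, the quantity $a_k^{-2}\log(k+1)$ is bounded. This proves (16).

*Lower bounds with $S=0$.* Fix an interior point $\theta$ of $\Theta$. Let $\theta'=\theta+tH_*$, where $t=t_0/\sqrt{1+\Lambda_\bullet}$ and $t_0$ is a small constant. The law of $r$ is the same under both parameters, and $\|\Delta\|_{\rm op}+\|V_\theta-V_{\theta'}\|_{\rm op}\lesssim t$. By Lemma 5(i) and the two-point inequality, it suffices to find inputs with $\mathrm{TV}\le1/2$.

In the independent model, use $d=Z+Z'$ under both parameters. Here $Z$ and $Z'$ are independent with a common product density $\nu$. Its $(k,i)$ factor is the classical density $b_k^{-1}\cos^2(\pi x/(2b_k))$ on $[-b_k,b_k]$, with $b_k=a_k/(2\sqrt q)$, whose Fisher information is $\pi^2/b_k^2$. Then $d\in\mathcal D$, $\|J(\nu)\|_{\rm op}\lesssim1$ and $\operatorname{tr}J(\nu)\lesssim\Lambda_{\rm ind}$.

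By (7), the shift $\Delta r$ contributes $\lesssim t\sqrt{\Lambda_{\rm ind}}$ to the TV distance. For the change of covariance $F=V_{\theta'}-V_\theta$, the heat equation gives, for $0\le u\le1$,
$$\partial_u\big(\nu*\nu*\mathcal N(0,V_\theta+uF)\big)=\tfrac12\sum_{i,j}F_{ij}\,\partial_i\nu*\partial_j\nu*\mathcal N(0,V_\theta+uF).$$
The $L^1$ norm of the right side is at most
$$\tfrac12\mathbb E|s_\nu(Z)^\top Fs_\nu(Z')|\le\tfrac12\sqrt{\operatorname{tr}FJ(\nu)FJ(\nu)}\lesssim t\sqrt{\Lambda_{\rm ind}} .$$
Altogether $\mathrm{TV}\lesssim t_0$.

In the dependent model, work under $\theta$ and put
$$e'=\Gamma_{\theta'}r+V_{\theta'}^{1/2}V_\theta^{-1/2}(e-\Gamma_\theta r).$$
The pair $(r,e')$ has the law of the data under $\theta'$ with zero input. The matrix square root is Lipschitz in operator norm on $\{V\succeq cI\}$, so $e'-e$ is centered Gaussian with a covariance of operator norm $\lesssim t^2$.

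Under $\theta$, use $d=e'-e$ if this vector lies in $\mathcal D$, and $d=0$ otherwise. Then, for small $t_0$,
$$\mathrm{TV}\le\mathbb P(e'-e\notin\mathcal D)\le2q\sum_ke^{-ca_k^2/t^2}\le2q\sum_{k\ge1}(k+1)^{-c/t_0^2}\le\tfrac12 . \tag{17}$$
∎

**Remark 1.** If $N^\top CA^{-1}B\ne0$, the dependent lower bound holds even when $d_k$ is a function of $(w_{k-1},v_k)$ alone. To see this, choose $b$ such that $u=A^{-1}Bb$ has $N^\top Cu\neq0$. Put $\bar u=Cu-Db$ and
$$\rho_k=\kappa_1u^\top Q^{-1}w_{k-1}+\kappa_2\bar u^\top R^{-1}v_k .$$
For small $t$, the implicit function theorem gives $\kappa_1,\kappa_2=O(t)$ with $\kappa_1+\kappa_2=t$ and $\kappa_2-\kappa_1=\operatorname{Var}\rho_k$.

The noises $w_{k-1}+u\rho_k$ and $v_k-\bar u\rho_k$ are then white and mutually independent, with covariances $\theta+t(uu^\top,-\bar u\bar u^\top)$. They turn $(\xi_k,e_k,r_k)$ into $(\xi_k+u\rho_k,\ e_k+b\rho_k,\ r_k)$. This direction has $f=0$, $P=uu^\top$ and $Y\neq0$, so it can serve as $H_*$. Use the input $d_k=b\rho_k$, replaced by zero when its norm exceeds $a_k$, and conclude as in (17).

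## IV. Examples

Consider the system of [1]:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&2\\1&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad D=\begin{bmatrix}1\\0\end{bmatrix}.$$
It satisfies the hypotheses of Theorem 2. For $|d_k|\le k^\gamma$ and $T\ge2$, the minimax excess error has the following orders.

| Growth | Independent input | Dependent input |
|---|---|---|
| $\gamma=0$ | $1/T$ | $1/\log T$ |
| $0<\gamma<1/2$ | $T^{2\gamma-1}$ | $1$ |
| $\gamma=1/2$ | $1/\log T$ | $1$ |
| $\gamma>1/2$ | $1$ | $1$ |

The constants in the table also depend on $\gamma$. In particular, for bounded independent inputs the optimal filter can be learned at rate $1/T$ in the very example where autocovariance least-squares fails.

Next let $\mathcal D$ be a subspace, so that the amplitude is unrestricted, and let $\Pi$ project orthogonally onto $\mathcal D^\perp$. Then $|x|_{\mathcal D}=|\Pi x|$. For $Z\sim\nu\in\mathcal P$, the vector $\Pi Z$ is centered with covariance at most $\Pi$, so the Cramér–Rao inequality gives $J(\nu)\succeq\Pi$. Gaussian laws with large variance along $\mathcal D$ approach equality. Hence, in both models,
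$$\|H\|_\bullet\asymp|H|+\sqrt T\,|f|+|\Pi X(H)|. \tag{18}$$

Take $K_0=BD^+$, for which $A_c^2=0$. With $\psi_k=w_{k,1}+w_{k,2}-v_{k,1}$ and $\chi_k=w_{k,1}+2w_{k,2}-2v_{k,1}$, we find
$$r_k=\psi_{k-1}+v_{k,2},\qquad e_k=\chi_{k-1}-\psi_{k-2}+v_{k,1}.$$
So $h$ is supported on $\{-1,0,1,2\}$, and $h_2=-f_1$. The direction $H_*=(0,\operatorname{diag}(-1,1))$ moves variance from one sensor to the other. It has $f=0$ and $(h_{-1},h_0,h_1)=(1,-2,1)$, so $\Psi\ne0$.

*Quiet times.* Suppose that $\mu$ vanishes at $M\ge1$ known times between $3$ and $T-1$. Then $|\Pi X(H)|^2=M|h|^2$. Theorem 1 and Lemma 5 give $\mathcal R_\bullet\asymp1/M$.

*Quiet frequencies.* Suppose instead that the discrete Fourier transform of $\mu$ vanishes at $\omega_l=2\pi l/T$ for $|l|\le M$, where $1\le M<T/2$. The matrix $X(H)$ differs from a circulant matrix by $\lesssim|H|$ in Frobenius norm, and the contribution of $h_2$ is $\lesssim\sqrt T|f|$. In (18), we may therefore replace $|\Pi X(H)|^2$ by
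$$\sum_{|l|\le M}\big|h_{-1}e^{i\omega_l}+h_0+h_1e^{-i\omega_l}\big|^2 .$$

The points $e^{i\omega_l}$ contain $\asymp M$ disjoint triples, each with mutual distances $\gtrsim M/T$. Lagrange interpolation on each triple shows that the sum is $\gtrsim M(M/T)^4(h_{-1}^2+h_0^2+h_1^2)$. For $H_*$, the sum equals $\sum_l(2-2\cos\omega_l)^2\lesssim M^5/T^4$. Theorem 1 and Lemma 5 now give
$$\mathcal R_{\rm ind}(\mathcal D)\asymp\mathcal R_{\rm dep}(\mathcal D)\asymp\min\{1,\ T^4/M^5\}.$$

Thus any diverging number of quiet times permits consistent tuning, whereas the number of quiet low frequencies must grow faster than $T^{4/5}$. Subspaces of equal dimension are rotations of each other, so no rotation-invariant measure of the size of $\mathcal D$ can determine the cost. The weight $X(H)X(H)^\top$ in (9) is essential.

## V. Conclusions

Under Assumption 1 and the input models (3), we have determined, up to constants, the cost of not knowing the noise covariances in steady-state unknown-input filtering, for every closed convex input constraint. With no constraint, the optimal filter cannot be learned uniformly by any method. With a constraint, the part of the data that decoupling discards can supply the missing information, and the norms (9) measure how much.

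Three limitations remain. The estimators use knowledge of $\mathcal D$ and are not claimed to be computationally efficient. The constants are not sharp. Finally, inputs generated by strictly causal feedback lie between the two models, so Theorem 1 bounds their cost from both sides but does not always determine it.
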